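# Below the Minimax Rate: Estimating a Fixed Bounded Variation Function From Scattered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a bounded function $f_0$ of bounded variation (BV) on $(0,1)^d$, $d\ge2$, from $n$ noisy evaluations at random points. Hu, Green and Tibshirani showed that the minimax squared $L^2$ risk is $n^{-1/d}$ up to log factors, and that versions of the Voronoigram attain it. The hard function in their lower bound changes with $n$. We determine how far the rate can be improved when $f_0$ stays fixed. For a nonincreasing sequence $r_n$, every estimator has risk eventually at least of order $r_nn^{-1/d}$ at some fixed $f_0$ if and only if $\sum_n r_n^{2d/(d-1)}/n<\infty$. One estimator has risk $o(n^{-1/d}(\log n)^{-(d-1)/(2d)})$ at every $f_0$, along sample sizes of logarithmic density one, and the exponent of the logarithm is sharp. The Voronoigram, however it is tuned, has risk at least of order $n^{-1/d}$ at every $f_0$ with a jump.

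## 1 Introduction

Suppose we observe
$$
y_i=f_0(x_i)+z_i,\qquad i=1,\dots,n, \tag{1}
$$
where the design points $x_i$ are drawn i.i.d. from a distribution $P$ on $\Omega=(0,1)^d$, $d\geq2$, and the errors $z_i$ are Gaussian. Write $\mathrm{TV}(f)$ for the isotropic total variation of $f$ on $\Omega$, and assume that $f_0$ lies in
$$
\mathrm{BV}_\infty(L,M)=\{f:\mathrm{TV}(f)\le L,\ \|f\|_{L^\infty}\le M\}.
$$
Hu, Green and Tibshirani (2022) proved a minimax lower bound of order $n^{-1/d}$ for the squared $L^2(P)$ risk over this class. They matched it, up to log factors, with two modifications of the *Voronoigram*. This is a TV-penalized least squares fit that is constant on each Voronoi cell of the design.

A minimax bound lets the adversary choose a new function for each $n$. Someone who collects more and more data faces only one. We ask how far the rate $n^{-1/d}$ can be improved in that situation, with no further assumption on $f_0$.

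### 1.1 Why might a fixed function be easier than the worst case?

The following heuristic predicts the answer. Let $f_0$ be the indicator of the region under a surface, and roughen the surface with bumps of width $h$ and slope $b$. Each bump has volume about $bh^d$, so it can escape the sample when $bh^d\approx1/n$. The resulting error is
$$
bh\approx b^{(d-1)/d}\,n^{-1/d}.
$$
To force the minimax rate we need $b\approx1$. But the bumps add about $b^2$ to the surface area, and they are hard to estimate only for sample sizes near $n$. A function that is hard for all $n$ needs a layer of bumps at every scale, with slopes satisfying $\sum_jb_j^2<\infty$. This suggests that the normalized risk, raised to the power $2d/(d-1)$, should be summable over scales.

The main task is to show that no BV function does worse than these examples. A general one has level sets of arbitrary topology, jumps of all sizes, and a diffuse part.

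### 1.2 Summary of contributions

Throughout, $q=2d/(d-1)$.

- **Upper bound.** We construct one estimator for which the running averages of $n^{1/d}\times\text{risk}$, taken over geometrically spaced $n$, lie in $\ell^q$ for every $f_0\in\mathrm{BV}_\infty(L,M)$ (Theorem 1).
- **Lower bound.** For any estimator and any sequence in $\ell^q$, we construct one function whose normalized risk dominates that sequence at all sample sizes simultaneously (Theorem 2).
- **Exact rate.** These results give an integral test for unavoidable rates, and identify $n^{-1/d}(\log n)^{-1/q}$ as the critical rate (Corollary 1). In the plane this is $n^{-1/2}(\log n)^{-1/4}$. No iterated logarithms are lost.
- **The Voronoigram.** At any function with a jump, no estimator that is constant on Voronoi cells improves on $n^{-1/d}$ (Theorem 3).

### 1.3 Related work

**Estimation over BV classes.** The worst-case rate $n^{-1/d}$, up to log factors, is known on lattices (Hütter and Rigollet, 2016; Sadhanala et al., 2016), in white noise (del Álamo et al., 2021), and in model (1) (Hu et al., 2022). The faster rates we know of require extra structure, such as smooth edges (Korostelev and Tsybakov, 1993; Donoho, 1999) or a few rectangular pieces (Chatterjee and Goswami, 2021; Zhang, 2026).

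**Fixed-function asymptotics.** Brown et al. (1997) showed that over classical Sobolev balls an estimator can be superefficient at every function. Barron and Hengartner (1998) studied the limits of superefficiency by information-theoretic methods. The individual lower bounds of Antos et al. (2000) hold for infinitely many $n$. Ours uses a similar multiscale prior, built from the boundary perturbations of Korostelev and Tsybakov (1993), and holds for all $n$.

**Flatness across scales.** Square-summability of the deviations from flatness is the theme of quantitative rectifiability (Jones, 1990; David and Semmes, 1993). The idea of charging non-monotonicity along lines to the perimeter is due to Cheeger et al. (2011); see also Naor and Young (2018). Lemmas 2 and 3 are estimates of this known type. We prove them directly because we need the sharp exponent, in volume distance, for arbitrary sets. Our approximants are the wedgelets of Donoho (1999), encoded predictively across scales as in Chandrasekaran et al. (2009).

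**Chaining.** For $d=2$ we pass from sets to functions using the majorizing measure theorem (Talagrand, 1987). Our planar exponent $1/4$ is the counterpart of the $(\log n)^{3/4}$ in the matching theorem of Leighton and Shor (1989), whose chaining proof is in Talagrand (2014).

## 2 Methods and basic properties

We work under the following *standard assumptions*.

- The dimension $d\ge2$ and the constants $L,M>0$ are fixed.
- The distribution $P$ has a density $p$ on $\Omega$ with $0<p_{\min}\le p\le p_{\max}<\infty$.
- The errors are i.i.d. $N(0,\sigma^2)$, independent of the design, with $\sigma\ge0$ fixed.

We write $|E|$ for Lebesgue measure and $\mathrm{per}(E)$ for perimeter in $\mathbb R^d$. Constants implied by $\lesssim$ and $\asymp$ depend only on $d$. Constants $c,C>0$ may also depend on $L,M,\sigma,p_{\min},p_{\max}$.

### 2.1 Risk across sample sizes

An estimator is a sequence $\hat f=(\hat f_n)_{n\ge1}$, with risk $R_n(\hat f,f_0)=\mathbb E\|\hat f_n-f_0\|^2_{L^2(P)}$. We group the sample sizes into blocks $I_j=\{n:2^{(j-1)d}\le n<2^{jd}\}$, $j\ge1$, and define
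$$
\rho_j(\hat f,f_0)=\max_{n\in I_j}n^{1/d}R_n(\hat f,f_0),\qquad
\bar\rho_J(\hat f,f_0)=\frac1J\sum_{j=1}^J\rho_j(\hat f,f_0).
$$
For a nonnegative sequence $a=(a_j)_{j\ge1}$, the Cesàro norm is
$$
\|a\|_{\rm ces}=\bigg(\sum_{J\ge1}\Big(\frac1J\sum_{j\le J}a_j\Big)^q\bigg)^{1/q}.
$$
Hardy's inequality gives $\|a\|_{\rm ces}\lesssim\|a\|_{\ell^q}$.

### 2.2 A minimum description length estimator

A *code* is a countable family of objects $g$ with lengths $\mathrm{len}(g)\ge1$ such that $\sum_g2^{-\mathrm{len}(g)}\le1$. By Kraft's inequality, any self-delimiting binary description gives a code. For a code of functions bounded by $M$, define
$$
\hat f_n\in\operatorname*{argmin}_g\ \sum_{i=1}^n\big(y_i-g(x_i)\big)^2+4(M^2+\sigma^2)\,\mathrm{len}(g). \tag{2}
$$
The next bound is of a standard kind (Barron, 1991). Appendix A gives the proof.

**Lemma 1.** *If $\|f_0\|_{L^\infty}\le M$, then the estimator (2) satisfies*
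$$
R_n(\hat f,f_0)\le\min_g\Big\{4\|g-f_0\|_{L^2(P)}^2+\frac{16(M^2+\sigma^2)\,\mathrm{len}(g)}n\Big\}.
$$

## 3 Estimation theory for a fixed BV function

### 3.1 Upper and lower bounds

**Theorem 1.** *Under the standard assumptions, there is an estimator $\hat f^*$, depending only on $d,M,\sigma$, such that for every $f_0\in\mathrm{BV}_\infty(L,M)$,*
$$
\sum_{J\ge1}\bar\rho_J(\hat f^*,f_0)^{q}\le C.
$$

The next result shows that the exponent $q$ cannot be lowered.

**Theorem 2.** *Under the standard assumptions, there is a constant $c>0$ with the following property. For every nonnegative sequence with $\sum_ja_j^q\le1$ and every estimator $\hat f$, there is a two-valued $f_0\in\mathrm{BV}_\infty(L,M)$ such that*
$$
R_n(\hat f,f_0)\ge c\,a_j\,n^{-1/d}\qquad\text{for all }j\ge1\text{ and all }n\in I_j.
$$

Together they answer the question of the introduction.

**Corollary 1.** *Under the standard assumptions, with $f_0$ ranging over $\mathrm{BV}_\infty(L,M)$, the following hold.*

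*(a) Let $r_n>0$ be nonincreasing. Every estimator admits an $f_0$ with $\liminf_nR_n(\hat f,f_0)/(r_nn^{-1/d})>0$ if and only if*
$$
\sum_{n\ge1}\frac{r_n^{2d/(d-1)}}n<\infty .
$$

*(b) For every $J\geq1$,*
$$
cJ^{-(d-1)/(2d)}\le\inf_{\hat f}\sup_{f_0}\bar\rho_J(\hat f,f_0)\le CJ^{-(d-1)/(2d)}.
$$

*(c) For every $f_0$, there is a set of sample sizes of logarithmic density one along which*
$$
R_n(\hat f^*,f_0)=o\big(n^{-1/d}(\log n)^{-(d-1)/(2d)}\big).
$$

Here a set $S$ has logarithmic density one if $\sum_{n\in S,\,n\le N}1/n\sim\log N$. Sections 3.3 and 3.4 lay out the proof of Theorem 1, and Appendix B contains all remaining proofs.

**Remark 1.** By (a), the rate $n^{-1/d}(\log n)^{-\gamma}$ is unavoidable exactly when $\gamma>(d-1)/(2d)$. So the exponent in (c) cannot be increased, even if we ask only for convergence along a subsequence.

**Remark 2.** The exceptional sample sizes in (c) cannot be removed. Given any positive $r_n\to0$, choose $n_1,n_2,\dots$ in distinct blocks with $r_{n_k}\le4^{-k}$. Set $a_j=2^{-k}$ on the block containing $n_k$, and $a_j=0$ elsewhere. For any estimator, Theorem 2 gives an $f_0$ with $\limsup_nR_n/(r_nn^{-1/d})=\infty$. Taking $a$ to be a unit coordinate vector instead recovers the $n^{-1/d}$ minimax lower bound.

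**Remark 3.** The results hold for $\sigma=0$ as well as $\sigma>0$. In the sense of Corollary 1, noiseless and noisy estimation have the same rate, including the logarithm.

### 3.2 The Voronoigram at a fixed function

Let $\mathcal J_{f_0}\subset\Omega$ be the jump set of $f_0$, and let $f_0^\pm$ be its one-sided limits there (Ambrosio et al., 2000).

**Theorem 3.** *Under the standard assumptions, let $\hat f$ be any estimator that is constant on each Voronoi cell of $x_1,\dots,x_n$. For every $f_0\in\mathrm{BV}_\infty(L,M)$,*
$$
\liminf_{n\to\infty}n^{1/d}R_n(\hat f,f_0)\ge c\int_{\mathcal J_{f_0}}(f_0^+-f_0^-)^2\,d\mathcal H^{d-1}.
$$

This covers the Voronoigram with any edge weights and any tuning. It also covers the $\varepsilon$-neighborhood and nearest neighbor graph estimators of Hu et al. (2022), which are extrapolated over Voronoi cells. Whenever $\mathcal H^{d-1}(\mathcal J_{f_0})>0$, each of them is worse than $\hat f^*$ by a factor growing faster than $(\log n)^{(d-1)/(2d)}$, along sample sizes of logarithmic density one.

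### 3.3 Analysis of the upper bound: flatness across scales

Let $B_s$ be the open ball of radius $s$ about the origin, let $B=B_1$, and put $R=2\sqrt d+6$. For measurable $F\subset\mathbb R^d$, define
$$
v_F(x,z)=1\big\{1_F(x-z)=1_F(x+z)\ne1_F(x)\big\},\qquad
D(F)=\int_{B_R}\int_{B_R}v_F(x,z)\,dx\,dz.
$$
The defect $D(F)$ measures the failure of midpoint convexity of $F$ and its complement. It vanishes for halfspaces.

Let $\mathcal D_k$ be the dyadic cubes of side $2^{-k}$ in $\Omega$. For $Q\in\mathcal D_k$ with center $x_Q$, write
$$
E_Q=\frac{E-x_Q}{\sqrt d\,2^{-k}} .
$$
This rescaling sends $Q$ into $B_{1/2}$. The first lemma says that the perimeter pays for the defects at all scales at once.

**Lemma 2.** *For every $E\subset\Omega$ of finite perimeter,*
$$
\sum_{k\ge0}2^{-k(d-1)}\sum_{Q\in\mathcal D_k}D(E_Q)\lesssim\mathrm{per}(E).
$$

The second says that the defect controls the square of the distance to a halfspace. Put $\kappa=2^{-d-2}$.

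**Lemma 3.** *Let $F\subset\mathbb R^d$ be measurable.*

*(a) There is a halfspace $H$ with $|(F\triangle H)\cap B|^2\lesssim D(F)$.*

*(b) If $|F\cap B|\le\kappa|B|$, then $|F\cap B_{1/2}|\lesssim D(F)$. The same holds for the complement of $F$.*

### 3.4 Analysis of the upper bound: from flatness to codes

We approximate a set by one halfspace per dyadic cube. Describing each halfspace from scratch would cost more bits as the boundary gets flatter. Describing it relative to the approximation at the previous scale costs a bounded number of bits on average, outside a small family of exceptional cubes.

**Lemma 4.** *There is a code $\mathcal G$ of subsets of $\Omega$, containing $\emptyset$, such that for every $E\subset\Omega$ of finite perimeter the numbers*
$$
\Gamma_j(E)=\min_{G\in\mathcal G}\big\{|E\triangle G|+2^{-jd}\,\mathrm{len}(G)\big\}
$$
*satisfy $\|(2^j\Gamma_j(E))_{j\geq1}\|_{\rm ces}\lesssim1+\mathrm{per}(E)$.*

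To pass to functions when $d\ge3$, we encode the binary digits of $f$ separately. For $d=2$ the resulting series diverges, and we use the majorizing measure theorem instead.

**Lemma 5.** *There is a code of functions in $L^2(\Omega)$ such that for every $f:\Omega\to[0,1/2]$ of bounded variation the numbers*
$$
K_j(f)=\min_g\big\{\|f-g\|_{L^2}^2+2^{-jd}\,\mathrm{len}(g)\big\}
$$
*satisfy $\|(2^jK_j(f))_{j\geq1}\|_{\rm ces}\lesssim1+\mathrm{TV}(f)$.*

*Proof of Theorem 1.* Replace each $g$ in the code of Lemma 5 by $4Mg-M$, clipped to $[-M,M]$. Let $\hat f^*$ be the estimator (2) for this code. Put $f=(f_0+M)/(4M)$. Clipping does not increase the distance to $f_0$, so Lemma 1 gives $\rho_j(\hat f^*,f_0)\le C2^jK_j(f)$. Now apply Lemma 5. ∎

## 4 Discussion

The rate $n^{-1/d}$ cannot be improved uniformly over $\mathrm{BV}_\infty(L,M)$, but no single function enforces it at all sample sizes. A fixed function has a finite budget of curvature to spend across scales. This leaves room for a gain of $(\log n)^{(d-1)/(2d)}$, and for no larger power of the logarithm. At a function with a jump, obtaining the gain requires fitted edges that cut through Voronoi cells.

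The estimator $\hat f^*$ searches a large code, and for $d=2$ that code comes from an existence theorem. We make no claim that it is practical. It would be interesting to know whether a polynomial-time method, for instance a convex penalty built on directional wavelets, satisfies Theorem 1.

## A Proofs for Section 2

*Proof of Lemma 1.* Put $\tau=M^2+\sigma^2$ and $\Delta_g=g-f_0$, and let
$$
W_g=\sum_i\big[(y_i-g(x_i))^2-z_i^2\big]=\sum_i\big[\Delta_g(x_i)^2-2z_i\Delta_g(x_i)\big].
$$
Given $x_i$, the $i$th factor of $e^{-W_g/(4\tau)}$ has mean at most $e^{-\Delta_g(x_i)^2/(8\tau)}$. Since $\Delta_g^2\le4\tau$, this is at most $1-\Delta_g(x_i)^2/(16\tau)$. Hence
$$
\mathbb E\sum_g\exp\Big(\frac{n\|\Delta_g\|^2_{L^2(P)}}{16\tau}-\frac{W_g}{4\tau}-\mathrm{len}(g)\Big)\le1.
$$
Keep only the term $g=\hat f_n$ and apply Jensen's inequality. This gives
$$
nR_n\le4\,\mathbb E\big[W_{\hat f_n}+4\tau\,\mathrm{len}(\hat f_n)\big].
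$$
By (2), the right side can only increase when $\hat f_n$ is replaced by a fixed $g$. Finally, $\mathbb EW_g=n\|\Delta_g\|_{L^2(P)}^2$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 2

Let $\chi=1_E$ and $\omega(z)=\|\chi(\cdot+z)-\chi\|_{L^1(\mathbb R^d)}$, so that $\omega(z)\le\|z\|\,\mathrm{per}(E)$. Pointwise,
$$
2v_E(x,z)=|\chi(x+z)-\chi(x)|+|\chi(x)-\chi(x-z)|-|\chi(x+z)-\chi(x-z)|.
$$
Thus $\int v_E(x,z)\,dx=\omega(z)-\omega(2z)/2$, and the following sum telescopes:
$$
\sum_{k=0}^m2^k\int v_E(x,2^{-k}z)\,dx=2^m\omega(2^{-m}z)-\tfrac12\omega(2z)\le\|z\|\,\mathrm{per}(E).
$$
The balls of radius $R\sqrt d\,2^{-k}$ about the centers $x_Q$, $Q\in\mathcal D_k$, have bounded overlap. Therefore
$$
2^{-k(d-1)}\sum_{Q\in\mathcal D_k}D(E_Q)\lesssim\int_{B_R}2^k\int v_E(x,2^{-k}\sqrt d\,z)\,dx\,dz.
$$
Summing over $k$ proves the lemma. ∎

### B.2 Proof of Lemma 3

For (b), fix $x\in F\cap B_{1/2}$. The set of $z\in B_{1/2}$ with $x+z\in F$ or $x-z\in F$ has measure at most $2\kappa|B|=|B_{1/2}|/2$. For the other $z\in B_{1/2}$ we have $v_F(x,z)=1$. Integrating over $x$ proves (b), since $D$ is also unchanged by complementation.

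We prove (a) in four steps.

**Step 1: a rough approximation.** We claim that there is $\delta_*=\delta_*(d)>0$ such that $D(F)<\delta_*$ implies
$$
|(F\triangle H)\cap B_R|\le|B|/4\quad\text{for some halfspace }H. \tag{3}
$$
Otherwise, take sets $F_l$ violating (3) with $D(F_l)\to0$. Pass to a subsequence along which $1_{F_l}\to u$ weak-$*$ in $L^\infty$, where $0\le u\le1$. Using subscripts $0,\pm$ for evaluation at $x$ and $x\pm z$, we have
$$
v_F=\chi_0+\chi_-\chi_+-\chi_0\chi_--\chi_0\chi_+,\qquad\chi=1_F.
$$
After a linear change of variables, the integral of each quadratic term pairs $\chi\otimes\chi$ with a fixed integrable kernel. Since $1_{F_l}\otimes1_{F_l}\to u\otimes u$ weak-$*$, we may pass to the limit. We obtain
$$
u_0(1-u_-)(1-u_+)+(1-u_0)u_-u_+=0\quad\text{for a.e. }(x,z)\in B_R\times B_R. \tag{4}
$$

Let $U=\{u>0\}\cap B_R$. Let $O$ be the open set where the continuous function $x\mapsto\int1_U(x-z)1_U(x+z)\,dz$ is positive. By (4), $u=1$ a.e. on $O$. Also, $O$ contains the midpoint of any two density points of $U$, equal or not. It follows that $u=1_O$ a.e. on $B_R$, and that $O$ is midpoint convex, hence convex.

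In the same way, $1-u$ is the indicator of an open convex set. Separating the two sets shows that $u=1_H$ a.e. on $B_R$ for a halfspace $H$. Weak convergence of indicators to an indicator implies convergence in $L^1(B_R)$, which is a contradiction.

If $D(F)\ge\delta_*$, part (a) is trivial. So assume (3), and rotate so that $H=\{x_d<t\}$.

**Step 2: removing distant errors.** Let $\Delta$ be the set of $x\in(F\triangle H)\cap B_{R-1}$ with $|x_d-t|\ge1$. For such $x$, (3) shows that $v_F(x,z)=1$ for at least half of all $z\in B$. Hence $|\Delta|\lesssim D(F)$.

If $|t|\ge2$, this proves (a), because $D$ is bounded. Suppose $|t|<2$. Let $F'$ agree with $F$ on the slab $\{|x_d-t|<1\}$ and with $H$ elsewhere. Within $B_{R-1}$, the sets $F$ and $F'$ differ exactly on $\Delta$.

**Step 3: comparing three columns.** Let $\Sigma=[-2,2]^{d-1}$. For $a\in\Sigma$, define the height
$$
\phi(a)=t-1+\int_{t-1}^{t+1}1_{F'}(a,s)\,ds .
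$$
Fix $a,b\in\Sigma$, and put $m=(a+b)/2$ and $s_0=(\phi(a)+\phi(b))/2$. For $|s-t|<1$,
$$
\int_{-2}^2\big[1_{F'}(a,s-w)+1_{F'}(b,s+w)-1\big]\,dw=2(s_0-s).
$$
The integrand is $1$ when both points lie in $F'$, is $-1$ when neither does, and is $0$ otherwise.

Call $s$ *wrong* if $1_{F'}(m,s)\ne1\{s<s_0\}$, and let $\eta(a,b)$ be the measure of the wrong $s$. Almost all of them lie in the slab. For each of these, the identity shows that $v_{F'}\big((m,s),(\frac{b-a}2,w)\big)=1$ on a set of $w\in[-2,2]$ of measure at least $2|s-s_0|$. The integral of $2|s-s_0|$ over a set of measure $\eta$ is at least $\eta^2/2$.

Now integrate over $a,b$. All points involved lie in $B_{R-1}$, where
$$
v_{F'}(x,z)\le v_F(x,z)+1_\Delta(x)+1_\Delta(x-z)+1_\Delta(x+z).
$$
We conclude that
$$
\int_\Sigma\int_\Sigma\eta(a,b)^2\,da\,db\lesssim D(F). \tag{5}
$$

**Step 4: the height is nearly affine.** Since $|\phi(m)-s_0|\le\eta(a,b)$, inequality (5) gives
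$$
\mathcal Q(\phi):=\int_\Sigma\int_\Sigma\Big(\phi(a)+\phi(b)-2\phi\big(\tfrac{a+b}2\big)\Big)^2da\,db\lesssim D(F).
$$
Expand the square. The self-adjoint operator of $\mathcal Q$ on $L^2(\Sigma)$ is multiplication by a bounded function that is at least $2|\Sigma|$, plus an integral operator with bounded kernel. It is therefore Fredholm.

Its null space consists of the a.e. solutions of Jensen's midpoint equation. These are the affine functions, as one sees by mollifying. Since $\mathcal Q\geq0$, there is an affine $\ell$ with $\|\phi-\ell\|_{L^2(\Sigma)}^2\lesssim\mathcal Q(\phi)\lesssim D(F)$.

For any $a,b$ with midpoint $m$, the column of $F'$ over $m$ differs from $(-\infty,\ell(m))$ in measure at most $2\eta(a,b)+|\phi(m)-\ell(m)|$. When $a,b$ are uniform on $\Sigma$, the density of $m$ is bounded below on $[-1,1]^{d-1}$. Integrating, and using (5) and Cauchy–Schwarz, gives
$$
|(F'\triangle\{x_d<\ell\})\cap B|\lesssim D(F)^{1/2}.
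$$
Adding $|\Delta|$ proves (a). ∎

### B.3 Proof of Lemma 4

Write $\Pi=1+\mathrm{per}(E)$, $D_Q=D(E_Q)$, and $e_k=2^{-k(d-1)}\sum_{Q\in\mathcal D_k}D_Q$. For $k\ge0$, define
$$
u_k=c_d\Big(2^{-k/2}+\frac1\Pi\sum_{i\ge0}2^{-|i-k|/2}e_i\Big).
$$
By Lemma 2, we can fix $c_d>0$ so that $\sum_ku_k\le1$ for every $E$. Note that $u_k\gtrsim2^{-k/2}$ and $2^{-1/2}\le u_{k+1}/u_k\le2^{1/2}$.

Let $\delta_k$ be the power of two in $(\sqrt{u_k}/2,\sqrt{u_k}\,]$, and let $N_k=\Pi\,2^{k(d-1)}$. Then
$$
\sum_{Q\in\mathcal D_k}D_Q\lesssim N_k\delta_k^2. \tag{6}
$$

**Step 1: the approximants.** The *density* of a set $A$ at $Q$ is $|A_Q\cap B|/|B|$. The relative isoperimetric inequality in balls, together with bounded overlap, gives
$$
\#\{Q\in\mathcal D_k:\ E\text{ has density in }[\kappa/4,1-\kappa/4]\text{ at }Q\}\lesssim N_k. \tag{7}
$$
Call $Q$ *mixed* if the density of $E$ lies in $[\kappa,1-\kappa]$.

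For each dyadic $\delta$, fix a maximal $\delta$-separated set of parameters $(\nu,t)\in S^{d-1}\times[-1,1]$. Let $\mathcal H_\delta$ be the corresponding family of halfspaces $\{\nu\cdot x<t\}$. For mixed $Q\in\mathcal D_k$, Lemma 3(a) provides $H_Q\in\mathcal H_{\delta_k}$ with
$$
\beta_Q:=|(E_Q\triangle H_Q)\cap B|\lesssim D_Q^{1/2}+\delta_k .
$$
For the other cubes, put $\beta_Q=0$. Put $H_Q=\emptyset$ if the density of $E$ is below $\kappa$, and $H_Q=\mathbb R^d$ if it is above $1-\kappa$.

Let $G_k\subset\Omega$ agree on each $Q\in\mathcal D_k$ with $H_Q$, scaled back. The local error $\alpha_Q=2^{kd}|(E\triangle G_k)\cap Q|$ is $\lesssim\beta_Q$ on mixed cubes. On the others it is $\lesssim D_Q$, by Lemma 3(b). Using (6), (7) and Cauchy–Schwarz,
$$
\sum_{Q\in\mathcal D_k}(\alpha_Q^2+\beta_Q^2)\lesssim N_k\delta_k^2,\qquad
|E\triangle G_k|\lesssim2^{-kd}N_k\delta_k\le\Pi\,2^{-k}u_k^{1/2}. \tag{8}
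$$

**Step 2: describing $G_k$ given $G_{k-1}$.** For $k\ge1$ and $Q\in\mathcal D_k$, let $\gamma_Q=|(E\triangle G_{k-1})_Q\cap B|$. Bounded overlap and (8) give
$$
\sum_{Q\in\mathcal D_k}(\beta_Q+\gamma_Q)^2\lesssim N_k\delta_k^2. \tag{9}
$$
Call $Q$ *exceptional* if $\beta_Q+\gamma_Q>\kappa|B|/4$. By (9), there are $\lesssim N_ku_k$ exceptional cubes.

The message begins with $\delta_k$ and the number of exceptional cubes, using $O(k)$ bits. It then gives the address of each exceptional cube and its $H_Q$, using $O(k)$ bits per cube. The decoder sorts the remaining cubes into two classes by the density of $G_{k-1}$.

- *The density of $G_{k-1}$ is outside $[\kappa/2,1-\kappa/2]$.* Then $Q$ is not mixed, and $G_{k-1}$ determines whether $H_Q$ is empty or full. Nothing is sent.
- *The density of $G_{k-1}$ is in $[\kappa/2,1-\kappa/2]$.* By (7), there are $\lesssim N_k$ such cubes. For each, we send two bits saying whether $H_Q$ is empty, full, or in $\mathcal H_{\delta_k}$. In the last case, we order $\mathcal H_{\delta_k}$ by $L^1(B)$ distance to $(G_{k-1})_Q$, with a fixed rule for ties, and send the rank of $H_Q$.

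To bound the rank, consider a halfspace ranked no later than $H_Q$. It is within $\beta_Q+\gamma_Q\le\kappa|B|/4$ of $(G_{k-1})_Q$. So it is within $2(\beta_Q+\gamma_Q)$ of $H_Q$, and it occupies a fraction of $B$ in $[\kappa/4,1-\kappa/4]$. The latter forces $|t|\le t_0$ for some $t_0(d)<1$.

On this range of parameters,
$$
|(H\triangle H')\cap B|\gtrsim\|\nu-\nu'\|+|t-t'|.
$$
Indeed, when the right side is small, $\partial H'$ is the graph over $\partial H$ of an affine function with coefficients of that order. We integrate its absolute value over a fixed disc in $\partial H\cap B$. When the right side is not small, the bound follows by compactness.

The rank is therefore $\lesssim(1+(\beta_Q+\gamma_Q)/\delta_k)^d$. An integer $r\geq1$ has a self-delimiting description with $O(1+\log r)$ bits, so the rank costs $\lesssim1+(\beta_Q+\gamma_Q)^2/\delta_k^2$ bits. By (9), all ranks together cost $\lesssim N_k$. Since $k\lesssim N_k$, level $k$ costs $\lesssim N_k(1+ku_k)$ bits in total.

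The full message for $G_k$ states $k$, describes $G_0$ in $O(1)$ bits, and then describes levels $1,\dots,k$. It is self-delimiting, and the decoder does not depend on $E$. Let $\mathcal G$ be the family of sets so described, with $\mathrm{len}$ the length of a shortest message. Using $u_i\le2^{(k-i)/2}u_k$ for $i\le k$, we obtain
$$
\mathrm{len}(G_k)\lesssim\Pi\,2^{k(d-1)}(1+ku_k). \tag{10}
$$

**Step 3: choosing the level.** Put $\Lambda_k=2^{kd}(1+ku_k)u_k^{-1/2}$. Then $\Lambda_0\asymp1$, $\Lambda_k\ge2^{kd}$, and $2\le\Lambda_{k+1}/\Lambda_k\lesssim1$.

There are $O(1)$ indices $j$ with $2^{jd}<\Lambda_0$, and they satisfy $2^j\Gamma_j\lesssim\Pi$. For any other $j$, choose $k$ with $\Lambda_k\le2^{jd}<\Lambda_{k+1}$. Then $k\le j$, and each $k$ is chosen $O(1)$ times. By (8) and (10),
$$
2^j\Gamma_j(E)\lesssim\Pi\,\Lambda_k^{1/d}2^{-k}u_k^{1/2}=\Pi\,u_k^{1/q}(1+ku_k)^{1/d}.
$$
Let $q'=2d/(d+1)$ be the conjugate exponent of $q$, and note that $1/q'=1/q+1/d$. We have shown that
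$$
\frac1J\sum_{j\le J}2^j\Gamma_j(E)\lesssim\Pi\Big(\frac1J+\frac1J\sum_{k=1}^Ju_k^{1/q}+\frac1J\sum_{k=1}^Jk^{1/d}u_k^{1/q'}\Big).
$$
As sequences in $J$, the first two terms in parentheses have bounded $\ell^q$ norm, the second by Hardy's inequality.

For the third, put $V_J=\sum_{k=1}^J(k/J)^{q'/d}u_k\le1$. By Hölder's inequality the term is at most $J^{-1/q}V_J^{1/q'}$. Since $q\ge q'$, its $q$th power is at most $V_J/J$. Finally, $\sum_JV_J/J\lesssim\sum_ku_k\le1$. ∎

### B.4 Proof of Lemma 5

Let $E_t=\{x\in\Omega:f(x)>t\}$. Its perimeter in $\mathbb R^d$ exceeds its perimeter in $\Omega$ by at most $2d$. So the coarea formula gives
$$
\int_{-1}^1\big(1+\mathrm{per}(E_t)\big)\,dt\lesssim1+\mathrm{TV}(f). \tag{11}
$$

**The case $d\ge3$.** For a shift $\theta\in(0,1/2)$, take the binary expansion $f+\theta=\sum_{m\ge1}2^{-m}1_{F_m}$. For a.e. $\theta$, the function $1_{F_m}$ is a.e. the alternating sum of the indicators of $E_{l2^{-m}-\theta}$, $1\le l<2^m$. By (11), the average of $\mathrm{per}(F_m)$ over $\theta$ is $\lesssim2^m(1+\mathrm{TV}(f))$. Since $2(1-1/d)>1$, we can fix $\theta$ with
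$$
\sum_m2^{-2m(1-1/d)}\big(1+\mathrm{per}(F_m)\big)\lesssim1+\mathrm{TV}(f). \tag{12}
$$

The code consists of the functions $\sum_{m\le m_*}2^{-m}1_{G^m}-\theta'$, where $m_*\geq0$, $G^m\in\mathcal G$, and $\theta'\in[0,1)$ is a multiple of $2^{-m_*}$. Such a function has length $\sum_m\mathrm{len}(G^m)+O(1+m_*)$.

Given $j$, put $m_*=\lfloor d(j-1)/2\rfloor$ and $s_m=\lceil2m/d\rceil$, so that $s_m<j$ for $m\le m_*$. Let $G^m$ attain $\Gamma_{j-s_m}(F_m)$, and round $\theta$ down to $\theta'$. For any sets $A_m$, we have the pointwise bound $(\sum_m2^{-m}1_{A_m})^2\le4\sum_m4^{-m}1_{A_m}$. Also $2^{-jd}\le4^{-m}2^{-(j-s_m)d}$ and $4^{-m_*}\lesssim2^{-jd}$. Hence
$$
2^jK_j(f)\lesssim j2^{-j(d-1)}+\sum_{m:\,s_m<j}2^{-2m(1-1/d)}\;2^{j-s_m}\Gamma_{j-s_m}(F_m).
$$
Shifting a nonnegative sequence to the right does not increase its Cesàro norm. The triangle inequality, Lemma 4 and (12) finish this case.

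**The case $d=2$.** Let $W$ be the isonormal Gaussian process on $L^2(\Omega)$. We use the majorizing measure theorem in the following form (Talagrand, 2014, Chapter 2).

> If $\mathbb E\max_{g\in T'}W(g)\le w$ for every finite subset $T'$ of a set $T\subset L^2(\Omega)$, then there are sets $T_i\subset T$ with at most $2^{2^i}$ elements such that $\sum_{i\ge0}2^{i/2}\mathrm{dist}(g,T_i)\le C_0w$ for all $g\in T$. The constant $C_0$ is universal.

For $G,G'\in\mathcal G$, put
$$
\pi(G,G')=|G\triangle G'|^{1/2}\big(\mathrm{len}(G)+\mathrm{len}(G')\big)^{1/2}.
$$
Let $Z$ be the supremum of $|W(1_G-1_{G'})|/\pi(G,G')$ over pairs with $\pi>0$. A union bound and the definition of a code give $\mathbb P(Z>s)\le2e^{-s^2/2}$ for $s\ge2$. So $\mathbb EZ\lesssim1$.

Let $\mathrm{cost}(G)$ be one plus the infimum of $\sum_i\pi(G^{i-1},G^i)$ over finite chains in $\mathcal G$ from $\emptyset$ to $G$. Then $|W(1_G)|\le Z\,\mathrm{cost}(G)$. The theorem therefore applies, with $w\lesssim1$, to the closed convex hull $T$ of $\{1_G/\mathrm{cost}(G):G\in\mathcal G\}$. Note that $0\in T$.

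Our code consists of the functions $Sg$, where $S$ is a positive integer and $g\in T_i$ for some $i$. Such a function has length $\lesssim2^i+\log(1+S)$.

Fix $J$, and let $G_{j,t}$ be the first member of $\mathcal G$, in a fixed enumeration, that attains $\Gamma_j(E_t)$. Then $|E_t\triangle G_{j,t}|\le\Gamma_j(E_t)$ and $\mathrm{len}(G_{j,t})\le4^j\Gamma_j(E_t)$. The chain $\emptyset,G_{1,t},\dots,G_{J,t}$ shows that
$$
\mathrm{cost}(G_{J,t})\lesssim1+\sum_{j\le J}2^j\Gamma_j(E_t).
$$
Thus $f_J=\int_0^{1/2}1_{G_{J,t}}\,dt$ belongs to $S\cdot T$ for an integer
$$
S\asymp1+\int_0^{1/2}\sum_{j\le J}2^j\Gamma_j(E_t)\,dt. \tag{13}
$$
Since $f=\int_0^{1/2}1_{E_t}\,dt$, Jensen's inequality gives $\|f-f_J\|_{L^2}^2\lesssim2^{-J}S$.

Put $\epsilon_i=\mathrm{dist}(f_J,S\cdot T_i)$, so that $\sum_i2^{i/2}\epsilon_i\lesssim S$. For each $j$, let $i(j)$ be the least $i$ with $2^j\epsilon_i\le2^{i/2}$. Using the point of $S\cdot T_{i(j)}$ nearest to $f_J$,
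$$
2^jK_j(f)\lesssim2^{j-J}S+2^{i(j)-j}+2^{-j}\log(1+S).
$$
If $i(j)=i\ge1$, then $2^{-j}<2^{-(i-1)/2}\epsilon_{i-1}$. So the sum of $2^{i-j}$ over these $j$ is at most $4\cdot2^{(i-1)/2}\epsilon_{i-1}$. The indices with $i(j)=0$ contribute at most $1$. Summing gives
$$
\sum_{j\le J}2^jK_j(f)\lesssim S.
$$
The code does not depend on $J$. Divide by $J$, insert (13), and take the $\ell^q$ norm in $J$. Minkowski's integral inequality, Lemma 4 and (11) finish the proof. ∎

### B.5 Proof of Theorem 2

**Step 1: a random boundary.** Fix a nonzero $\psi\in C_c^\infty((0,1)^{d-1})$ with $0\le\psi\le1$ and $\int\|\nabla\psi\|^2\le1/12$. For a large constant $m_0\ge8$, put
$$
b_j=a_j^{d/(d-1)}+2^{-j},\qquad m_j=\big\lceil m_02^jb_j^{1/d}\big\rceil,\qquad j\geq1.
$$
Then $\sum_jb_j^2\le3$ and $m_02^{j/2}\le m_j\le2m_02^jb_j^{1/d}$. With independent uniform signs $\xi_{jl}$, define on $(0,1)^{d-1}$
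$$
\phi_\xi(x')=\frac12+\sum_{j\ge1}\ \sum_{l\in\{0,\dots,m_j-1\}^{d-1}}\xi_{jl}\,\frac{b_j}{m_j}\,\psi(m_jx'-l).
$$
Let $f_\xi=A\cdot1\{x_d<\phi_\xi(x')\}$, where $A=\min(M,L/2)$.

The series converges uniformly, and $|\phi_\xi-1/2|\le2/m_0\le1/4$. By independence, $\mathbb E\int\|\nabla\phi_\xi\|^2\le\sum_jb_j^2/12\le1/4$. So with probability at least $3/4$,
$$
\mathrm{TV}(f_\xi)=A\int\sqrt{1+\|\nabla\phi_\xi\|^2}\le2A\le L. \tag{14}
$$

**Step 2: one sample size.** Fix $n\in I_j$ and condition on the signs in all layers other than $j$. For each of the $N=m_j^{d-1}$ indices $l$, call the region between the two possible graphs a *lens*. The lenses are disjoint, and each has volume
$$
v=2b_jm_j^{-d}\int\psi\le2m_0^{-d}2^{-jd}.
$$
On lens $l$, the function $f_\xi$ equals $A$ or $0$ according to $\xi_{jl}$. Off the lenses it does not depend on layer $j$.

The number of design points in the lenses is binomial, with mean at most $np_{\max}Nv\le N/8$ once $m_0$ is large. By the Chernoff bound, at least $N/2$ lenses are empty, except with probability at most $(e/4)^{N/2}\le e^{-N/16}$.

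Condition also on the design, the noise, and the signs of the occupied lenses. This determines $\hat f_n$, while the signs of the empty lenses remain independent and uniform. On each lens,
$$
\int\hat f_n^2+\int(\hat f_n-A)^2\ge A^2v/2,
$$
so at least one of the two signs produces an error of $A^2v/4$ or more. By Hoeffding's inequality, this occurs on at least $N/8$ empty lenses, except with probability at most $e^{-N/16}$.

Thus, with probability at least $1-2e^{-N/16}$ over the signs and the data,
$$
\|\hat f_n-f_\xi\|_{L^2(P)}^2\ge\frac{p_{\min}A^2Nv}{32}\ge c'b_j^{1-1/d}2^{-j}\ge2c\,a_jn^{-1/d}, \tag{15}
$$
where $c',c>0$ do not depend on the sequence $(a_j)$.

**Step 3: all sample sizes.** Call $\xi$ *easy at $n$* if, given $\xi$, (15) fails with probability above $1/2$. By Markov's inequality, this has probability at most $4e^{-N/16}$. Since $N\ge m_02^{j/2}$, the probability that $\xi$ is easy at some $n$ is at most
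$$
\sum_{j\ge1}4\cdot2^{jd}\exp(-m_02^{j/2}/16),
$$
which is below $1/2$ for large $m_0$. Hence some $\xi$ satisfies (14) and is easy at no $n$. Take $f_0=f_\xi$. ∎

### B.6 Proof of Corollary 1

(a) By Cauchy condensation, $\sum_nr_n^q/n$ converges if and only if $\sum_jr_{2^{jd}}^q$ does. If it converges, apply Theorem 2 with $a_j$ proportional to $r_{2^{(j-1)d}}$. Conversely, suppose the lower bound holds for $\hat f^*$ at some $f_0$. By monotonicity, $\bar\rho_J$ is at least a constant multiple of $r_{2^{Jd}}$ for large $J$. Theorem 1 then gives convergence.

(b) For the lower bound, apply Theorem 2 with $a_j=J^{-1/q}1\{j\le J\}$. For the upper bound, note that $\bar\rho_{J'}\ge\bar\rho_J/2$ when $J\le J'<2J$. So for $\hat f^*$,
$$
J\bar\rho_J^{\,q}\le2^q\sum_{J'\ge J}\bar\rho_{J'}^{\,q}\le C. \tag{16}
$$

(c) For fixed $f_0$, the middle expression in (16) tends to zero. Hence $J^{-1}\sum_{j\le J}j^{1/q}\rho_j\le J^{1/q}\bar\rho_J\to0$. A nonnegative sequence whose averages tend to zero itself tends to zero along a set of density one. Since $\sum_{n\in I_j}1/n\to d\log2$, the corresponding blocks form a set of logarithmic density one. ∎

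### B.7 Proof of Theorem 3

Let $V(x)$ be the Voronoi cell containing $x$, and put $h=n^{-1/d}$. On a cell $V$, the best constant has squared $L^2$ error $(2|V|)^{-1}\int_V\int_V(f_0(x)-f_0(x'))^2\,dx\,dx'$. Therefore
$$
R_n\ge\frac{p_{\min}}2\int_\Omega\int_\Omega\big(f_0(x)-f_0(x')\big)^2\,\mathbb E\Big[\frac{1\{x'\in V(x)\}}{|V(x)|}\Big]\,dx\,dx' .
$$

Suppose $\|x-x'\|\le h$. Consider the event that exactly one design point is within $4h$ of $x$, and that this point is within $h$ of $x$. For large $n$ it has probability at least a constant $c_1>0$, uniformly in $x$. On this event $x'\in V(x)$.

Next, if $y\in V(x)$, then the open ball of radius $\|x-y\|/2$ about $x$ or about $y$ contains no design point. This has probability at most $2\exp(-cn\|x-y\|^d)$. Integrating over $y$ gives $\mathbb E|V(x)|\le Ch^d$. By Markov's inequality, $|V(x)|\le2Ch^d/c_1$ except with probability $c_1/2$.

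The expectation in the first display is thus at least $ch^{-d}$ whenever $\|x-x'\|\le h$. It follows that
$$
n^{1/d}R_n\ge c\int_B\frac1h\int_{\Omega\cap(\Omega-hz)}\big(f_0(x+hz)-f_0(x)\big)^2\,dx\,dz .
$$

For a BV function $g$ on an interval, $\liminf_{h\to0}h^{-1}\int(g(s+h)-g(s))^2\,ds$ is at least the sum of its squared jumps. By the slicing theorem for BV functions (Ambrosio et al., 2000, Section 3.11), almost every line in direction $z$ carries a BV restriction of $f_0$. That restriction jumps by $|f_0^+-f_0^-|$ wherever the line crosses $\mathcal J_{f_0}$ transversally.

Let $\nu$ be the unit normal to $\mathcal J_{f_0}$. Fatou's lemma and the area formula now give
$$
\liminf_{n\to\infty}n^{1/d}R_n\ge c\int_B\int_{\mathcal J_{f_0}}(f_0^+-f_0^-)^2\,|\nu\cdot z|\,d\mathcal H^{d-1}\,dz .
$$
The integral $\int_B|\nu\cdot z|\,dz$ is a positive constant depending only on $d$, which completes the proof. ∎
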